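# Limit Distributions for the Isotonized Midrange

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isotonic regression function of $\beta$ variables can be fitted in the supremum norm by inserting the midrange in the max-min formula over upper layers. For every $\beta$ we find the rate of convergence and the limit distribution of this estimator at an interior point where the function is differentiable with positive partial derivatives and the observation points are locally evenly spread. The errors are independent, with a common continuous symmetric distribution in the Gumbel or Weibull domain of attraction whose scale constants tend to zero. In the Gumbel case, which includes normal errors, the limit has an elementary density if $\beta=1$, and its upper tail is asymptotic to $2^{-\beta}e^{-2z}$ for every $\beta$. The results go beyond the consistency established by Robertson and Wright (1975).

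*Key words and phrases.* Isotonic regression, midrange, Poisson process, sequential adsorption, hook walk.

## 1. Introduction

Let $T$ be a subset of Euclidean space $E_\beta$ with the coordinatewise ordering $\ll$. We observe $X_i=m(t_i)+e_i$, $i=1,\dots,n$, where $t_i\in T$, $m$ is isotonic, and the $e_i$ are independent with distribution function $F$. An upper layer is a set $L$ such that $s\in L$ and $s\ll t$ imply $t\in L$. Write mid for the average of the largest and smallest members of a finite set. The *isotonized midrange* is
$$\hat m_n(t_j)=\max_{L\ni t_j}\ \min_{L'\not\ni t_j}\ \operatorname{mid}\{X_i: i\le n,\ t_i\in L-L'\},\tag{1.1}$$
where $L$ and $L'$ are upper layers. It may be extended isotonically to $T$ in any measurable way.

Robertson and Wright (1975, Example 3.3) proved consistency of (1.1) for bounded symmetric errors and, on linearly ordered sets, for errors with tails like the normal. We ask what takes the place, for this estimator, of the limit law of Chernoff which governs isotonized means and medians. We know of no earlier rate or limit law for (1.1), even on the line.

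In Section 2 we show that each level set of $\hat m_n$ is produced by a sequential acceptance rule, and that under conditions (a) through (c) this rule has a Poisson limit in every dimension. We then compute the limit density for the Gumbel case on the line, and the tail behavior in all cases. The argument that the rule is local adapts a device from random sequential adsorption (Penrose (2001)), and the density calculation rests on an identity of Kerov (1993). Section 3 treats normal and bounded errors and compares the results with earlier work.

## 2. Limit distributions

For $u\in E_\beta$ let $h(u)$ be the sum of its coordinates and $|u|$ the sum of their absolute values. Put $\mathbf 1=(1,\dots,1)$ and $\bar F=1-F$. The letter $C$ denotes constants which may change from line to line. Fix an interior point $t_0$ of $T$. We make three assumptions.

**(a)** $F$ is continuous and symmetric about zero. There are measurable functions $a(k)>0$ and $b(k)$ such that, as $k\to\infty$, $a(k)\to0$ and
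$$k\bar F(b(k)-a(k)s)\to\Lambda(s)\quad\text{for all real } s.\tag{2.1}$$
Here either $\Lambda(s)=e^s$ (the *Gumbel case*) or $\Lambda(s)=\max(s,0)^\alpha$ with $\alpha>0$ (the *Weibull case*).

**(b)** $m$ is differentiable at $t_0$, with positive partial derivatives $\mu_1,\dots,\mu_\beta$. We put $\mu=\mu_1\cdots\mu_\beta$.

We use some standard consequences of (2.1) (Resnick (1987), Chapters 0 and 1). The convergence is locally uniform in $s$. In the Gumbel case $a$ is slowly varying and $(b(2k)-b(k))/a(k)\to\log2$. In the Weibull case $a$ is regularly varying with index $-1/\alpha$ and this ratio tends to zero.

Thus $k/a(k)^\beta$ is regularly varying with positive index. Given $\rho>0$, there is therefore a sequence $k_n$, regularly varying with positive index and unique up to asymptotic equivalence, with
$$k_n\sim\rho\,n\,a(k_n)^\beta/\mu.\tag{2.2}$$
Set $a_n=a(k_n)$ and $b_n=b(k_n)$. The last assumption says that the observation points have density $\rho$ at $t_0$.

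**(c)** For some $\rho>0$ and every bounded nondegenerate rectangle $J$,
$$\operatorname{card}\{i\le n:t_i\in t_0+a_nJ\}\sim\rho\,n\,a_n^\beta\operatorname{vol}(J).$$
Moreover, $\operatorname{card}\{i\le n:|t_i-t_0|\le r\}\le Cnr^\beta$ for all $n$ and all $r\ge a_n$.

If the $t_i$ are sampled independently from a density which is continuous at $t_0$ with value $\rho>0$, then (c) holds almost surely. Indeed, $na_n^\beta$ eventually exceeds a positive power of $n$. Binomial tail bounds and the Borel–Cantelli lemma therefore apply to rectangles with rational corners and to the $O(\log n)$ radii $2^ja_n\le1$, and these suffice.

We now describe the acceptance rule. A *configuration* is a countable set of *points*, each having a *site* in $E_\beta$, a real *time* and a *sign*. The times are distinct. A positive point with site $u$ and a negative point with site $w$ *conflict* if $u\ll w$. A *chain* is a sequence of points with decreasing times in which consecutive points conflict. The *ancestors* of a point are the other points on the chains starting from it. If every point has finitely many ancestors, the following rule is unambiguous:

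*A point is accepted if and only if it conflicts with no earlier accepted point.*

Whether a point is accepted depends only on it and its ancestors. Let $U$ be the union of the orthants $\{v:v\gg u\}$ over the sites $u$ of accepted positive points. Let $D$ be the union of the orthants $\{v:v\ll w\}$ over the sites $w$ of accepted negative points. Define $U_s$ like $U$, using only points with time at most $s$.

Accepted points never conflict, so $U\cap D=\emptyset$. The site of a point with time at most $s$ lies in $U_s\cup D$, whether or not the point is accepted. Consequently,
$$\text{if a point with time at most }s\text{ has site }u\text{ and }v\ll u\ll w,\text{ then }v\in D\text{ or }w\in U_s.\tag{2.3}$$

**LEMMA 2.1.** *Let $\theta$ be such that the numbers $|X_i-\theta|$, $i\le n$, are distinct and nonzero. Give observation $i$ the site $t_i$, the time $-|X_i-\theta|$ and the sign of $X_i-\theta$. Then $\hat m_n>\theta$ on $U\cap T$ and $\hat m_n<\theta$ on $D\cap T$.*

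**PROOF.** The midrange of a set of observations is greater than $\theta$ if its earliest member is positive, and less than $\theta$ otherwise.

Let $t_j\in U$ and take $L=U\cap T$ in (1.1). For $L'\not\ni t_j$, let $x$ be the earliest point with site in $L-L'$. Suppose $x$ is negative. It is not accepted, since its site lies in $U$. Hence some earlier accepted positive point has its site below that of $x$. This site belongs to $L$, and not to $L'$ because $L'$ is an upper layer. That contradicts the choice of $x$. So $x$ is positive for every $L'$, and $\hat m_n(t_j)>\theta$.

If $t_j\in D$, take $L'=T-D$ for each $L\ni t_j$. The same argument, with order and signs reversed, shows that the earliest point with site in $L\cap D$ is negative. Thus $\hat m_n(t_j)<\theta$.

Every member of $U$ lies above an observation point in $U$, and every member of $D$ lies below one in $D$. Since $\hat m_n$ is isotonic, the lemma follows. ∎

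For real $z$ let $\Pi_z$ be the Poisson process in which the positive and negative points with site in $J$ and time at most $s$ have expected numbers
$$\int_J\Lambda(s+h(u)-z)\,du\qquad\text{and}\qquad\int_J\Lambda(s-h(u)+z)\,du,\tag{2.4}$$
respectively. Write $P_z$ for its law. Translating the sites of $\Pi_0$ by $z\mathbf 1/\beta$ gives $\Pi_z$. Expected counts below are computed by Mecke's formula (Last and Penrose (2018), Chapter 4).

**LEMMA 2.2.** *Almost surely every point of $\Pi_z$ has finitely many ancestors. For $\Pi_0$ there is a finite, symmetrically distributed random variable $Z$ such that, almost surely, $y\mathbf 1/\beta\in D$ for all $y<Z$ and $y\mathbf 1/\beta\in U$ for all $y>Z$.*

**PROOF.** We may take $z=0$. For all $v$ and $S$, the integrals $\int_{u\gg v}\Lambda(S-h(u))\,du$ and $\int_{u\ll v}\Lambda(S+h(u))\,du$ are finite. So almost surely each point conflicts with only finitely many earlier ones. By König's lemma it suffices, for the first assertion, to exclude infinite chains.

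Call a point with site $u$ *misplaced* if it is positive and $h(u)\le0$, or negative and $h(u)\ge0$. If a positive point at $u$ conflicts with a negative point at $w$, then $|w-u|=h(w)-h(u)$, and at least one of the two is misplaced. If both are, then $|w-u|=|h(w)|+|h(u)|$. If the point at $u$ is not misplaced and conflicts with points at $w$ and $w'$, then
$$|w-w'|\le h(w)+h(w')-2h(u)\le|h(w)|+|h(w')|.$$
The same bound holds with the signs reversed. Therefore an infinite chain contains an infinite sequence of misplaced points, with decreasing times, whose sites satisfy
$$|u_{j+1}-u_j|\le(1+|h(u_j)|)(1+|h(u_{j+1})|).\tag{2.5}$$

The misplaced points have mean measure $du\,d_s\Lambda(s-|h(u)|)$. Describe $u$ by $y=h(u)$ and by the vector $u'$ of its first $\beta-1$ coordinates. Consider sequences of $k$ misplaced points which satisfy (2.5), have times $S\ge s_1>\dots>s_k$, and have $u_1'$ in a given unit cube. Integrating out $u_k',\dots,u_1'$ in turn bounds their expected number by
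$$\int_{S\ge s_1>\dots>s_k}\ \prod_{j=1}^k2^{\beta-1}(1+|y_j|)^{2\beta-2}\,dy_j\,d_{s_j}\Lambda(s_j-|y_j|)=\frac{K^k}{k!},$$
where $K=2^{\beta-1}\int(1+|y|)^{2\beta-2}\Lambda(S-|y|)\,dy<\infty$. This tends to zero as $k\to\infty$. Countably many cubes and values of $S$ cover all possibilities, so almost surely there is no infinite chain.

Put $Z=\inf\{y:y\mathbf 1/\beta\in U\}$. The sites are almost surely dense, so (2.3) gives $y\mathbf 1/\beta\in D$ for every $y<Z$. Reflecting all sites in the origin and reversing all signs preserves the law of $\Pi_0$. Hence $Z$ is symmetric.

Finally, let $v=y\mathbf 1/\beta$ and $y\to\infty$. Among points with time at most zero, the expected number of positive ones with site between $v-\mathbf 1$ and $v$ is at least $\Lambda(y-\beta)\to\infty$. The expected number of negative ones with site above $v-\mathbf 1$ tends to zero. Thus $P_0[v\in U]\to1$, and by symmetry $Z$ is finite. ∎

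The law of $Z$ depends only on $\Lambda$ and $\beta$. Translation and symmetry give
$$P[Z>z]\le P_z[0\in U]\le P[Z\ge z],\qquad P[Z<z]\le P_z[0\in D].\tag{2.6}$$

**THEOREM 2.3.** *Let $\beta\ge1$. If* (a), (b) *and* (c) *hold, then $(\hat m_n(t_0)-m(t_0))/a_n$ converges in distribution to $Z$.*

**PROOF.** We first show that, for all large $k$,
$$k\bar F(b(k)+a(k)x)\le Cx^{-\beta-1}\quad\text{for all }x\ge1.\tag{2.7}$$
Let $q=2^{1/(\beta+1)}$. For large $k$ we have $a(2k)\le qa(k)$, $b(2k)\le b(k)+a(k)$ and $k\bar F(b(k))\le2$. By iteration, $b(2^jk)\le b(k)+a(k)(q^j-1)/(q-1)$. The left side of (2.7) is therefore at most $2^{1-j}$ whenever $x\ge(q^j-1)/(q-1)$. Taking the largest such $j$ gives (2.7).

Fix $z$ and let $\theta=m(t_0)+a_nz$. Map $t$ to the vector $u$ whose $l$th coordinate is $\mu_l(t-t_0)_l/a_n$, and put $h_n(u)=(m(t)-m(t_0))/a_n$. Let $u_i$ be the image of $t_i$. By (b), $h_n\to h$ uniformly on bounded sets. By (c) and (2.2), the measure giving mass $1/k_n$ to each $u_i$ converges vaguely to Lebesgue measure, and
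$$\operatorname{card}\{i\le n:|u_i|\le r\}\le Ck_nr^\beta\quad\text{for }r\ge1.\tag{2.8}$$

Let $\Pi^{(n)}$ be the configuration in which observation $i$ has site $u_i$, time $(b_n-|X_i-\theta|)/a_n$ and the sign of $X_i-\theta$. It differs from the configuration of Lemma 2.1 only by order-preserving changes of scale. Since $b_n$ tends to the upper endpoint of $F$, we have $b_n/a_n\to\infty$. For $s<b_n/a_n$, the probability that point $i$ has sign $\pm$ and time at most $s$ is
$$\bar F\big(b_n-a_n\{s\pm(h_n(u_i)-z)\}\big).\tag{2.9}$$

By (2.1), these probabilities tend to zero uniformly for bounded $u_i$, and their sums over $u_i\in J$ tend to (2.4) for each bounded rectangle $J$. A superposition of independent, uniformly negligible one-point processes whose mean measures converge has a Poisson limit (Kallenberg (2002), Theorem 16.18). Hence the restriction of $\Pi^{(n)}$ to any window
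$$W=\{|u|\le R',\ -\infty\le s\le S\}$$
converges in distribution to the restriction of $\Pi_z$.

Next we control the points outside the window. For $R<R'$ let $B_n$ be the event that $\Pi^{(n)}$ has a point with time at most $S$ and $|u|>R'$ which is either negative with $u\gg-R\mathbf 1$ or positive with $u\ll R\mathbf 1$. We claim that, for fixed $R$ and $S$,
$$\lim_{R'\to\infty}\limsup_{n\to\infty}P[B_n]=0.\tag{2.10}$$

By (b) there is a $\delta>0$ such that $h_n(u)$ is defined and $|h_n(u)-h(u)|\le|u|/4$ whenever $|u|\le\delta/a_n$. Suppose $u\gg-R\mathbf 1$. Then $h(u)\ge|u|-2\beta R$, so $h_n(u)\ge|u|/2$ if $8\beta R\le|u|\le\delta/a_n$. If $|u|>\delta/a_n$ and $n$ is large, we can decrease the positive coordinates of $u$ until the norm equals $\delta/a_n$. Isotonicity then gives $h_n(u)\ge\delta/(2a_n)$. Thus, for large $R'$ and then large $n$,
$$h_n(u)-z-S\ge\tfrac14\min(|u|,\delta/a_n)\ge1\quad\text{if }u\gg-R\mathbf 1\text{ and }|u|>R'.$$
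Apply (2.7) to (2.9), and sum over the shells $2^jR'<|u_i|\le2^{j+1}R'$ using (2.8). The expected number of negative points of the kind defining $B_n$ is at most
$$C\sum_{j\ge0}(2^jR')^{-1}+Cnk_n^{-1}a_n^{\beta+1}\le C/R'+Ca_n.$$
The same bound holds for the positive points on reversing the order. This proves (2.10).

Let $A$ be the event that the configuration restricted to $W$ has an accepted positive point with site $\ll0$ which, together with all its ancestors in that configuration, lies in $|u|\le R$. Given $\eta>0$, Lemma 2.2 allows us to choose $R$ and $S$ so that $P_z[A]\ge P_z[0\in U]-\eta$ for every $R'>R$.

Almost surely the restriction of $\Pi_z$ is finite and has no ties among its times or site coordinates. It also has no zero site coordinate, and no point with $s=S$, $|u|=R$ or $|u|=R'$. So the indicator of $A$ is almost surely locally constant, and $P[\Pi^{(n)}\in A]\to P_z[A]$.

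Outside $B_n$, no point with time at most $S$ lying outside $W$ conflicts with a point in $|u|\le R$. In that case the point provided by $A$ has the same ancestors in all of $\Pi^{(n)}$, and is accepted there too. Lemma 2.1 then gives $\hat m_n(t_0)>\theta$. Letting $R'\to\infty$ and $\eta\to0$, and using (2.6), we obtain
$$\liminf P[\hat m_n(t_0)>m(t_0)+a_nz]\ge P[Z>z].$$
With $D$ in place of $U$, the same argument gives $\liminf P[\hat m_n(t_0)<m(t_0)+a_nz]\ge P[Z<z]$. At a continuity point of the law of $Z$ the two lower bounds add to one, which proves the theorem. ∎

When the ordering is linear, the limit in the Gumbel case can be found exactly.

**THEOREM 2.4.** *If $\beta=1$ and $\Lambda(s)=e^s$, then $Z$ has the density*
$$f(z)=\frac2\pi\,\cosh z\,\cos\Big(\frac\pi2\tanh z\Big)\,e^{-z\tanh z},\qquad-\infty<z<\infty.\tag{2.11}$$

**PROOF.** Keep only the points of $\Pi_0$ with sites in $[-B,B]$. Taken in order of time, their sites and signs are independent and identically distributed, with density proportional to $e^{\pm u}$ for the sign $\pm$. In the coordinate $x=2\sinh u$ the sites are uniform on $[-c,c]$, where $c=2\sinh B$. A point at $x$ is positive with probability $p(x)=(1+\tanh u)/2$.

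At each stage, the part of $(-c,c)$ not yet assigned to $U$ or $D$ is an interval $(l,r)$. Points falling outside it leave it unchanged. The next point inside it is uniform there and is accepted. Its site replaces $r$ if it is positive, and $l$ if it is negative. Since the sites are dense, the intervals shrink to a point, which we write as $2\sinh Z_B$.

This interval process is a form of Kerov's (1993) hook walk. Identity (2.12) below is his, and we include a short proof. For $\operatorname{Im}w>0$ put
$$G(l,r)=\frac1{w-r}\exp\Big\{-\int_l^r\frac{p(x)}{w-x}\,dx\Big\}=\frac1{w-l}\exp\Big\{\int_l^r\frac{1-p(x)}{w-x}\,dx\Big\}.$$
The two expressions give, respectively,
$$\int_l^rp(x)G(l,x)\,dx=1-(w-r)G(l,r),$$
$$\int_l^r(1-p(x))G(x,r)\,dx=(w-l)G(l,r)-1.$$
These add to $(r-l)G(l,r)$. So $G$, evaluated along the successive intervals, is a bounded martingale. Its limit is $(w-2\sinh Z_B)^{-1}$, and hence
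$$E(w-2\sinh Z_B)^{-1}=G(-c,c).\tag{2.12}$$

If $y>Z$, the full process $\Pi_0$ has an accepted positive point with site at most $y$. This point has finitely many ancestors, so for large $B$ it is accepted in the restricted process, and $Z_B\le y$. The corresponding argument for $y<Z$ shows that $Z_B\to Z$ almost surely.

Let $w=2\sinh\zeta$ with $0<\operatorname{Im}\zeta<\pi/2$, and let $\lambda=(1+\tanh\zeta)/2$. With $y=e^u$ we have $p(x)\,dx=dy$, and
$$\begin{aligned}-\int_{-c}^c\frac{p(x)}{w-x}\,dx&=\int_{e^{-B}}^{e^B}\Big(\frac{\lambda}{y-e^\zeta}+\frac{1-\lambda}{y+e^{-\zeta}}\Big)dy\\&=B-\lambda(\zeta-i\pi)+(1-\lambda)\zeta+o(1)\end{aligned}$$
as $B\to\infty$. Both denominators lie in the lower half-plane, so principal logarithms apply. Since $w-c\sim-e^B$, (2.12) yields
$$E(w-2\sinh Z)^{-1}=-\exp\{i\pi\lambda-\zeta\tanh\zeta\}.$$
The right side extends continuously to real $w$. By Stieltjes inversion, $2\sinh Z$ has a density, whose value at $2\sinh z$ is $\pi^{-1}\sin\{\pi(1+\tanh z)/2\}\,e^{-z\tanh z}$. Multiplication by $2\cosh z$ gives (2.11). ∎

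In the Gumbel case the ordinary midrange of $e_1,\dots,e_n$, divided by $a(n)$, has the logistic limit with upper tail $(1+e^{2z})^{-1}$ (Gumbel (1944)). The law (2.11) is more concentrated.

**COROLLARY 2.5.** *If $\beta=1$ and $\Lambda(s)=e^s$, then $P[Z>z]<(1+e^{2z})^{-1}$ for every $z>0$.*

**PROOF.** By (2.11), $V=(1+e^{2Z})^{-1}$ has the density
$$g(v)=\frac{\sin\pi v}{2\pi\,v^{1+v}(1-v)^{2-v}},\qquad0<v<1,$$
which is symmetric about $\frac12$. Since $\pi^2/\sin^2\pi v=\sum_{j=-\infty}^\infty(v-j)^{-2}$,
$$(\log g)''=-\frac{\pi^2}{\sin^2\pi v}+\frac1{v^2}+\frac1{(1-v)^2}-\frac1v-\frac1{1-v}<0.$$
So $g$ increases strictly on $(0,\frac12)$, and its integral over that interval is $\frac12$. Hence $P[V<v]<v$ for $0<v<\frac12$. ∎

For the remaining cases we have no formula for the density, but the tails can be determined. In particular, $Z$ is never degenerate, so $a_n$ is the exact rate in Theorem 2.3.

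**THEOREM 2.6.** *Let $\beta\ge1$ and $z\to\infty$. In the Gumbel case,*
$$P[Z>z]\sim2^{-\beta}e^{-2z}.\tag{2.13}$$
*In the Weibull case,*
$$\log P[Z>z]\sim-\kappa z^{\alpha+\beta},\qquad\kappa=\frac{2^\alpha\,\Gamma(\alpha+1)}{\Gamma(\alpha+\beta+1)}.\tag{2.14}$$

**PROOF.** Consider first the Gumbel case. Put $\varepsilon=e^{-2z}$, and measure time in $\Pi_z$ by $r=e^{s+z}>0$. The positive and negative points then have intensities $\varepsilon e^{h(u)}\,du\,dr$ and $e^{-h(u)}\,du\,dr$. Positive points below $v$ arrive at rate $\varepsilon e^{h(v)}$, and negative points above $v$ at rate $e^{-h(v)}$.

The first positive point below the origin is accepted if no negative point above it has come earlier. By (2.6),
$$P[Z\ge z]\ge\int_{u\ll0}\int_0^\infty\varepsilon e^{h(u)}\exp\{-r(\varepsilon+e^{-h(u)})\}\,dr\,du\ge\frac{2^{-\beta}\varepsilon}{1+\varepsilon}.$$
The last expression is continuous in $z$, so it also bounds $P[Z>z]$ from below.

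For the upper bound fix $u\ll0$. The first negative point above $u$ has an exponential time $\tau$ with mean $e^{h(u)}\le1$. Its site is $u+Y$, where $Y$ has independent standard exponential coordinates and is independent of $\tau$. This point can be rejected only if a positive point below it comes earlier. The probability of that is at most
$$E\min(1,\varepsilon\tau e^{h(Y)})\le E\big[(\varepsilon\tau e^{h(Y)})^{1/2}\big]\le2^\beta\varepsilon^{1/2}.$$
Inserting a point does not affect earlier ones. So a positive point inserted at site $u$ and time $r$ is accepted with probability at most $\exp(-re^{-h(u)})+2^\beta\varepsilon^{1/2}$. Let $r_0=\varepsilon^{-1/4}$. The expected number of accepted positive points below the origin with time at most $r_0$ is then at most
$$\varepsilon\int_{u\ll0}e^{h(u)}\big(e^{h(u)}+2^\beta\varepsilon^{1/4}\big)\,du=\varepsilon\,(2^{-\beta}+2^\beta\varepsilon^{1/4}).$$

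Fix $\delta>0$. The cube between $-\delta\mathbf 1$ and $0$ receives points at rate at least $\delta^\beta$. If it receives one by time $r_0$ and $-\delta\mathbf 1\in U$, then $0\in U_{r_0}$ by (2.3). Hence
$$P[Z>z+\beta\delta]\le P_z[-\delta\mathbf 1\in U]\le\varepsilon(2^{-\beta}+2^\beta\varepsilon^{1/4})+\exp(-\delta^\beta\varepsilon^{-1/4}).$$
It follows that $\limsup e^{2z}P[Z>z]\le2^{-\beta}e^{2\beta\delta}$. Letting $\delta\to0$ proves (2.13).

In the Weibull case we return to the time scale of (2.4). In $\Pi_z$ a positive point at $u$ has time greater than $z-h(u)$, and a negative point at $w$ has time greater than $h(w)-z$. A negative point at $w$ with time at most $z-h(w)$ precedes every point with which it conflicts, and so is accepted. The number of such points with $w\gg0$ is Poisson with mean
$$\int_{w\gg0}\Lambda(2z-2h(w))\,dw=\kappa z^{\alpha+\beta}.$$
Thus $P[Z>z]\le P_z[0\notin D]\le\exp(-\kappa z^{\alpha+\beta})$.

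For the lower bound let $N=\lceil z\rceil+\beta+2$. For each vector $j$ of nonnegative integers with $h(j)<N$, define the cube
$$Q_j=j-N^{-1}\big(h(j)\mathbf 1+(0,1)^\beta\big)\subset j-(0,1)^\beta.$$
Let $A_1$ be the event that every $Q_j$ contains the site $u_j$ of a positive point $x_j$ with time at most $z-h(j)+\beta+1$. The cubes are disjoint and number at most $N^\beta$. In each, the expected number of such points is at least $N^{-\beta}$. Therefore
$$P_z[A_1]\ge(N^{-\beta}/2)^{N^\beta}=\exp\{-o(z^{\alpha+\beta})\}.$$
Let $A_2$ be the event that no negative point has site $w\gg-\mathbf 1$ and time at most $z-h(w)+2\beta+1$. It is independent of $A_1$, and
$$P_z[A_2]=\exp\{-\kappa(z+2\beta+\tfrac12)^{\alpha+\beta}\}.$$

Suppose both events occur, and let a negative point with site $w$ and time $s$ conflict with some $x_j$. Choose such a $j$ with $h(j)$ maximal. We show that $x_j$ is earlier than $s$.

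If $h(j)=N-1$, then $s>h(w)-z>N-1-\beta-z\ge1$, while the time of $x_j$ is at most zero.

If $h(j)<N-1$, increase the $l$th coordinate of $j$ by one to obtain $j'$. By the placement of the cubes, $u_{j'}$ is smaller than $u_j$ in every other coordinate, and its $l$th coordinate is less than $j_l+1$. Maximality therefore forces $w_l<j_l+1$. This holds for every $l$, so $h(w)<h(j)+\beta$. Now $A_2$ gives $s>z-h(j)+\beta+1$, as required.

If some $x_j$ were rejected, consider the earliest one. It conflicts with an earlier accepted negative point. By what was just shown, that point conflicts with a still earlier $x_{j''}$, which is accepted. This is impossible, so every $x_j$ is accepted. In particular $x_0$ is accepted, and $0\in U$. Hence $P[Z\ge z]\ge P_z[A_1]P_z[A_2]$, and (2.14) follows. ∎

## 3. Examples

Throughout this section $F$ is continuous and symmetric, and (b) and (c) hold.

As Robertson and Wright observe, following Ubhaya (1971), $\hat m_n$ minimizes the largest absolute residual among isotonic functions. That problem may have many solutions. Since the $L_q$ center of a finite set tends to its midrange as $q\to\infty$, the solution (1.1) is the limit of the $L_q$ isotonic regressions. Stout (2012) calls this limit the strict $L_\infty$ isotonic regression and gives algorithms for it.

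**EXAMPLE 3.1.** Let $\bar F(y)\sim M\int_y^\infty\exp(-cx^p)\,dx$ with $M,c>0$ and $p>1$. These are the unbounded errors for which Robertson and Wright obtained weak consistency under a linear ordering. The Gumbel case of (a) holds with $1/a(k)=pc^{1/p}(\log k)^{1-1/p}$, and (2.2) gives $\log k_n\sim\log n$. By Theorem 2.3, in every dimension,
$$pc^{1/p}(\log n)^{1-1/p}\,\{\hat m_n(t_0)-m(t_0)\}\to_dZ.$$
For normal errors with variance $\sigma^2$ this reads
$$\sigma^{-1}(2\log n)^{1/2}\,\{\hat m_n(t_0)-m(t_0)\}\to_dZ.$$
Neither the normalization nor the limit involves the derivatives of $m$ or the density $\rho$. For $\beta=1$ the limit density is (2.11).

Here $a_n\sim a(n)$. So the isotonized midrange converges at the same rate as the ordinary midrange of $n$ observations all taken at $t_0$. On the line its limit is strictly more concentrated, by Corollary 2.5. By (2.13), each additional variable asymptotically halves the upper tail of the limit.

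The rate is, of course, much slower than that of least squares. On the line, isotonized means, medians and regular M-estimators converge at the rate $n^{-1/3}$ to multiples of Chernoff's law (Brunk (1970), Wang and Huang (2002), Álvarez and Yohai (2012)). Groeneboom (1989) expressed the density of that law through Airy functions, and (2.11) is its counterpart for the midrange. Densities for hook walks on bounded intervals were given by Romik (2004), and (2.11) can also be reached as a limit of his formula. What is added here is the reduction of (1.1) to such a walk and the passage to the whole line.

**EXAMPLE 3.2.** Let the errors be bounded by $\omega$, with $\bar F(\omega-x)\sim cx^\alpha$ as $x\downarrow0$, where $c,\alpha>0$. The Weibull case of (a) holds with $b(k)=\omega$ and $a(k)=(ck)^{-1/\alpha}$. Solving (2.2), we obtain
$$(c\rho n/\mu)^{1/(\alpha+\beta)}\,\{\hat m_n(t_0)-m(t_0)\}\to_dZ,$$
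where the tail of $Z$ satisfies (2.14). The estimator requires no knowledge of $\alpha$, $c$ or $\omega$.

In several variables, Han and Zhang (2020) obtained limit laws for a max-min of means in which rectangles replace the sets $L-L'$. Their rate at a smooth point with positive partial derivatives, under a random design, is $n^{-1/(2+\beta)}$. Theorem 2.3 concerns the formula over all upper layers, and its rate is faster when $\alpha<2$.

For uniform errors on $[-\omega,\omega]$ we have $\alpha=1$ and $c=1/(2\omega)$, and $\hat m_n$ is a maximum likelihood estimator. Its rate is $n^{-1/(1+\beta)}$, which is $n^{-1/2}$ on the line. This rate cannot be improved locally. To see this, for small $\delta>0$ replace $m$ on $\{t\gg t_0\}$ by $\max(m,m(t_0)+\delta a_n)$. The new function is isotonic. It differs from $m$ by $\delta a_n$ at $t_0$, by no more elsewhere, and only within distance $Ca_n$ of $t_0$. By (c), the total variation distance between the two laws of the sample is at most $C\delta na_n^{\beta+1}=O(\delta)$. Hence no estimator has error $o_p(a_n)$ at $t_0$ under both.

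The same rate is known for the free disposal hull estimator of a monotone boundary, which uses extremes on one side only (Park, Simar and Weiner (2000)). Poisson limits for supremum norm fits of a linear model were studied by Knight (2017). In (1.1) the upper and lower extremes interact through the order restriction, and for $\beta\ge2$ they do so along the whole level surface of $m$ through $t_0$. Lemma 2.2 is what confines this interaction.

Two questions are left open. Does $Z$ have a tractable density for uniform errors on the line? In the Gumbel case, does $|Z|$ decrease stochastically as $\beta$ increases, as Corollary 2.5 and (2.13) suggest?

## References

[1] Álvarez, E. E. and Yohai, V. J. (2012). M-estimators for isotonic regression. *J. Statist. Plann. Inference* **142** 2351–2368.

[2] Brunk, H. D. (1970). Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference* 177–195. Cambridge Univ. Press.

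[3] Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* **81** 79–109.

[4] Gumbel, E. J. (1944). Ranges and midranges. *Ann. Math. Statist.* **15** 414–422.

[5] Han, Q. and Zhang, C.-H. (2020). Limit distribution theory for block estimators in multiple isotonic regression. *Ann. Statist.* **48** 3251–3282.

[6] Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer, New York.

[7] Kerov, S. V. (1993). Transition probabilities for continual Young diagrams and the Markov moment problem. *Funct. Anal. Appl.* **27** 104–117.

[8] Knight, K. (2017). On the asymptotic distribution of the $L_\infty$ estimator in linear regression. Manuscript, Univ. of Toronto.

[9] Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge Univ. Press.

[10] Park, B. U., Simar, L. and Weiner, C. (2000). The FDH estimator for productivity efficiency scores: asymptotic properties. *Econometric Theory* **16** 855–877.

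[11] Penrose, M. D. (2001). Random parking, sequential adsorption, and the jamming limit. *Comm. Math. Phys.* **218** 153–176.

[12] Resnick, S. I. (1987). *Extreme Values, Regular Variation, and Point Processes*. Springer, New York.

[13] Robertson, T. and Wright, F. T. (1975). Consistency in generalized isotonic regression. *Ann. Statist.* **3** 350–362.

[14] Romik, D. (2004). Explicit formulas for hook walks on continual Young diagrams. *Adv. in Appl. Math.* **32** 625–654.

[15] Stout, Q. F. (2012). Strict $L_\infty$ isotonic regression. *J. Optim. Theory Appl.* **152** 121–135.

[16] Ubhaya, V. A. (1971). Isotonic and convex optimization. Technical report, Operations Research Center, Univ. of California, Berkeley.

[17] Wang, Y. and Huang, J. (2002). Limiting distribution for monotone median regression. *J. Statist. Plann. Inference* **107** 281–287.
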